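# Long-Run Efficient Frontier of Utility and Conditional VaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-horizon limit of the utility–CVaR efficient frontier in incomplete Brownian markets with convex portfolio constraints. Under ergodicity and a differentiability condition on the constraints, we characterize the attainable quantile curves of wealth, measured relative to the growth-optimal portfolio and averaged over intervals of levels. They are those whose $L^{1/\rho}$ norm is at most one, for an explicit index $\rho\in[0,1]$. This gives the frontier for log utility in closed form. Under further moment and Berry–Esseen conditions, the optimal VaR of log wealth improves on that of the growth-optimal portfolio by $(\rho/2+o(1))\ln T$. For power utility with exponent in $(0,1)$, constant coefficients and a risky growth-optimal portfolio, we find the normalized limit frontier by two quadratures, for any closed convex constraint set.

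**Key words.** utility maximization, CVaR minimization, efficient frontier, quantile formulation, incomplete market, growth-optimal portfolio.

**AMS subject classifications.** 91G10, 91G70, 93E20

## 1 Introduction

Zheng (2009) proposed to trade off expected utility against the conditional VaR of the utility loss under convex portfolio constraints. He proved that an optimal strategy exists and computed some points of the frontier numerically. Later work gives smooth value functions for cone constraints (Bian, Miao and Zheng (2011)) and convex formulations and algorithms for more general models (Miller and Yang (2017), Hu, Pesenti and Shi (2026)). The frontier itself is known in complete markets, see Wei and Xu (2021) for log utility.

Explicit solutions rest on the quantile formulation of Dybvig (1988), see also He and Zhou (2011). Let $Q^*$ be the quantile function of the growth-optimal wealth in a complete market, assumed to have no atoms. A quantile function $Q$ is affordable exactly when
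$$\int_0^1 Q(u)/Q^*(u)\,du\le1 .$$
With unhedgeable risk or non-conic constraints this condition is still necessary, but in general it is not sufficient. Bernard and Sturm (2022) characterize cost-efficient payoffs in incomplete markets by a minimax problem over pricing kernels. For long horizons $T$, Breiman (1961) shows that the growth-optimal (Kelly) portfolio is asymptotically best for reaching a goal, and Pham (2003) and Hata, Nagai and Sheu (2010) find optimal exponential rates for tail probabilities. These scales are too coarse to see the frontier, because dividing the capital between two strategies changes log wealth by only a constant.

In this paper we show that a quantile formulation reappears in the long run. Consider an ergodic market whose constraints satisfy a differentiability condition (Assumption 1). For quantiles averaged over intervals of levels, the exact limiting budget constraint is
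$$\int_0^1\big(Q(u)/Q^*(u)\big)^{1/\rho}du\le1 .$$
Here $\rho\in[0,1]$ is the share of the long-run variance of Kelly log wealth that can be traded at the margin. Incompleteness and constraints enter through this one number (Theorem 1). We obtain the limit frontier for log utility, and the limit value of every rank-dependent log criterion with a square integrable weight, monotone or not.

A single quantile behaves differently. Under quantitative averaging and Berry–Esseen conditions (Assumption 2), its logarithm can be raised by $(\rho/2+o(1))\ln T$ and no more (Theorem 2). Finally, for constant coefficients and a risky Kelly portfolio, we find the normalized limit frontier for power utility with exponent in $(0,1)$ under any closed convex constraint (Theorem 3). These are limit theorems for continuous prices, and we give no rates of convergence.

The proofs use the myopic form and the numéraire property of the constrained log-optimal portfolio (Cvitanic and Karatzas (1992), Karatzas and Kardaras (2007)), and the entropy-minimizing drift of Föllmer (1985). In a complete market Theorem 2 follows from the Neyman–Pearson solution of Föllmer and Leukert (1999), and $\frac12\ln T$ corresponds to the logarithmic term of Strassen (1962) in hypothesis testing. The index $\rho$ is reminiscent of the distortion power of Zariphopoulou (2001).

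Section 2 sets up the model and defines $\rho$. Section 3 proves the budget constraint and derives the frontier for log utility. Section 4 treats VaR, and Section 5 treats power utility. Section 6 verifies the assumptions and computes $\rho$ in standard models.

## 2 Model

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The bank account equals 1, and the vector of stock returns is $\sigma_t(\theta_tdt+dW_t)$. The wealth proportions $\pi_t$ must lie in a convex set. Wealth depends on them only through $p_t=\sigma_t'\pi_t$, and we denote by $K_t\subset R^d$ the set of permitted values of $p_t$.

Assume $K_t$ is nonempty, closed and convex, and let $\Pi_t$ be the Euclidean projection onto it. Assume $\theta_t$ and $\Pi_t(z)$, $z\in R^d$, are progressively measurable. Put $v_t=\Pi_t(\theta_t)$ and assume $\int_0^T(|\theta|^2+|v|^2)dt<\infty$ a.s. for all $T$.

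A strategy is a progressively measurable $p$ with $p_t\in K_t$ and $\int_0^T|p|^2dt<\infty$ a.s. Its wealth is $X^p=\exp(Y^p)$, where
$$dY^p_t=\big(p_t\cdot\theta_t-\tfrac12|p_t|^2\big)dt+p_t\cdot dW_t,\qquad Y_0^p=0. \tag{1}$$
A convex combination of wealth processes is again a wealth process. The strategy $v$ is the Kelly portfolio, and we mark its quantities with a star. Put $\Delta^p=Y^p-Y^*$. Then $e^{\Delta^p}$ is a supermartingale (Lemma 1 with $k=0$).

Let $q^p_T(u)$ be the lower $u$-quantile of $Y^p_T$, and define the excess quantile
$$\ell^p_T(u)=q^p_T(u)-q^*_T(u).$$
The monotone coupling is optimal for convex costs (Villani (2003), Section 2.2), so $\int_0^1f(\ell_T^p)du\le Ef(\Delta_T^p)$ for convex $f\ge0$. Together with Jensen's inequality this gives
$$\int_0^1e^{\ell^p_T}du\le1,\qquad \int_A\ell^p_T\,du\le|A|\ln(1/|A|)\quad\text{for }A\subset(0,1). \tag{2}$$

Fix $\beta\in(0,1)$ and put $b=1-\beta$. For a utility $g$, the loss is $g(1)-g(X^p_T)$. By Rockafellar and Uryasev (2002),
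$$\mathrm{CVaR}_\beta=\min_y\Big[y+\frac1bE\big(g(1)-g(X_T^p)-y\big)^+\Big]=g(1)-\frac1b\int_0^bg\big(e^{q^p_T(u)}\big)du. \tag{3}$$
The efficient frontier is traced by
$$\sup_p\big(E[g(X^p_T)]-\lambda\,\mathrm{CVaR}_\beta\big),\qquad\lambda\ge0. \tag{4}$$

An example suggests what to expect. Take two stocks with $\sigma$ the identity, and require full investment, $\pi=\frac12(1+x,1-x)$. The Kelly choice is $x_0=\theta_1-\theta_2$, which we assume is not zero, and its variance rate is $s^2=(1+x_0^2)/2$. The constant choice $x=x_0+c/\sqrt T$ gives
$$\ell_T(u)\to\ell(u)=\frac{cx_0}{2s}\Phi^{-1}(u)-\frac{c^2}4,$$
where $\Phi$ is the standard normal distribution function. For $c\ne0$ this leaves slack in (2). However, $\int_0^1e^{\ell/\rho}du=1$ for every $c$ if $\rho=x_0^2/(1+x_0^2)$.

To define $\rho$ in general, let $n$ be progressively measurable with $\int_0^T|n|^2dt<\infty$ a.s., and put $N=\int n\cdot dW$. This martingale will carry the fluctuations of $Y^*$. For real $k$ define
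$$\xi_t(k)=\Pi_t(\theta_t+kn_t)-v_t .$$
This is the change in the Kelly portfolio when $W$ is given the drift $kn$. Projections are monotone and nonexpansive, so $|\xi_t(k)|\le|k||n_t|$ and $0\le n_t\cdot\xi_t(k)/k\le|n_t|^2$.

**Assumption 1.** There are such a process $n$ and constants $\mu$, $s>0$, $\rho$ with the following properties.

(a) $Y_T^*$ is integrable, and $(Y^*_T-\mu T-N_T)/\sqrt T\to0$ in probability.

(b) $h_t=\lim_{k\to0}n_t\cdot\xi_t(k)/k$ exists for almost every $(t,\omega)$. We put $e_t(r)=\sup_{0<|k|\le r}|n_t\cdot\xi_t(k)/k-h_t|$.

(c) The averages over $[0,T]$ of $|n|^2$, $h$ and $e(r)$ converge in probability to constants $s^2$, $\rho s^2$ and $\bar e(r)$, and $\bar e(r)\to0$ as $r\to0$.

Clearly $0\le\rho\le1$. Condition (b) holds if $\Pi_t$ is differentiable at $\theta_t$, and then $h_t=n_t\cdot\nabla\Pi_t(\theta_t)n_t$. Suppose (b) holds and $\theta,K,n$ are functions of a stationary ergodic process with $0<E|n_t|^2<\infty$. Then (c) follows from the ergodic theorem, and $\rho=Eh_t/E|n_t|^2$. Markov structure and bounded coefficients are not required.

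## 3 Budget Constraint and Efficient Frontier

Assumption 1 is in force in this section. Define
$$G_t(k)=\max_{\xi\in K_t-v_t}\big[\xi\cdot(\theta_t-v_t+kn_t)-\tfrac12|\xi|^2\big].$$
The unique maximizer is $\xi_t(k)$. Hence $G_t(0)=0$ and $G_t'(k)=n_t\cdot\xi_t(k)$, which give
$$0\le2G_t(k)\le k^2|n_t|^2,\qquad|2G_t(k)-h_tk^2|\le e_t(r)k^2\quad\text{for }|k|\le r. \tag{5}$$
For a progressively measurable $k_t$ with $\int_0^Tk^2|n|^2dt<\infty$ a.s., put
$$I=\int k^2|n|^2dt,\qquad J=2\int G(k)dt,\qquad L=\int k\,dN-\tfrac12I,\qquad Z=e^L,$$
$$M=\int\big(\xi(k)-\rho kn\big)\cdot(dW-kn\,dt).$$
Let $\hat X$ and $\hat\Delta$ correspond to the strategy $\hat p=\Pi(\theta+kn)$.

**Lemma 1** *(a) $Ze^{\Delta^p-\hat\Delta}$ is a supermartingale for every strategy $p$.*

*(b) $\hat\Delta=\rho L+M+\frac12(J-\rho I)$, with $0\le J\le I$ and $\langle M\rangle\le4I$.*

*(c) $Z\exp(aM-\frac12a^2\langle M\rangle)$ is a supermartingale for every real $a$.*

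*Proof.* Write $\mathcal E$ for the stochastic exponential. By (1),
$$Ze^{\Delta^p-\hat\Delta}=\mathcal E\Big(\int(p-\hat p+kn)\cdot dW\Big)\exp\Big(\int(p-\hat p)\cdot(\theta+kn-\hat p)dt\Big).$$
The last integrand is nonpositive because $\hat p$ is the projection of $\theta+kn$. This proves (a). Part (b) follows from (5) and the identities
$$d\hat\Delta=\xi(k)\cdot(dW-kn\,dt)+G(k)dt,\qquad dL=kn\cdot(dW-kn\,dt)+\tfrac12dI.$$
The process in (c) equals $\mathcal E\big(\int[kn+a(\xi(k)-\rho kn)]\cdot dW\big)$. $\square$

For $0<\eta<1$ let $\mathcal P_\eta$ be the set of strategies with $\Delta^p_T\ge\ln\eta$. On this set $\Delta^p_T$ and $\ell^p_T$ are bounded in $L^2$, uniformly in $T$, since $Ee^{\Delta_T^p}\le1$. For any $p$, the wealth $(1-\eta)X^p+\eta X^*$ comes from a strategy in $\mathcal P_\eta$, and its logarithm is at least $Y^p+\ln(1-\eta)$. We call it the *$\eta$-mixture* of $p$.

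Put $B_t=N_{tT}/(s\sqrt T)$ for $0\le t\le1$, suppressing the dependence on $T$. Since $\langle B\rangle_t\to t$ in probability, the martingale central limit theorem shows that $B$ converges in law to Brownian motion.

**Lemma 2** *Let $\varphi$ be continuous on $[0,1]$. Then, uniformly over $p\in\mathcal P_\eta$,*
$$\int_0^1\varphi\,\ell^p_T\,du-E\big[\varphi(\Phi(B_1))\Delta^p_T\big]\to0 .$$

*Proof.* By uniform approximation it suffices to treat $\varphi=1_{[0,u]}$. The case $u=1$ is trivial, so let $0<u<1$.

For integrable $Y$, the integral of its quantile function over $(0,u)$ is the minimum of $E[\zeta Y]$ over $0\le\zeta\le1$ with $E\zeta=u$. A minimizer equals 1 where $Y$ is below its $u$-quantile and 0 where $Y$ is above it. Let $\zeta$ and $\zeta^*$ be minimizers for $Y^p_T$ and $Y^*_T$. Then
$$E[\zeta\Delta^p_T]\le\int_0^u\ell^p_T\le E[\zeta^*\Delta^p_T].$$
Take any sequence $T\to\infty$ and any strategies in $\mathcal P_\eta$. Both $(Y_T^p-\mu T)/(s\sqrt T)$ and $(Y_T^*-\mu T)/(s\sqrt T)$ differ from $B_1$ by a term that tends to zero in probability. Their $u$-quantiles therefore tend to $\Phi^{-1}(u)$. So $\zeta$ and $\zeta^*$ differ from $1_{\{\Phi(B_1)\le u\}}$ by terms that tend to zero in $L^2$. The Cauchy–Schwarz inequality completes the proof. $\square$

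For a probability density $\varphi$ on $(0,1)$ write $\mathrm{Ent}(\varphi)=\int_0^1\varphi\ln\varphi\,du$.

**Lemma 3** *For every probability density $\varphi\in L^2(0,1)$,*
$$\lim_{T\to\infty}\sup_p\int_0^1\varphi\,\ell^p_T\,du=\rho\,\mathrm{Ent}(\varphi).$$

*Proof.* First let $\varphi$ be smooth and positive on $[0,1]$, and put $\psi=\varphi\circ\Phi$. Define
$$F(t,x)=\ln\int\psi\big(x+\sqrt{1-t}\,z\big)\,d\Phi(z).$$
This function has bounded continuous derivatives on $[0,1]\times R$. It satisfies $F(0,0)=0$ and $F_t+\frac12(F_{xx}+F_x^2)=0$. Let $\tau$ be the first time at which $\int_0^t|n|^2$ reaches $2s^2T$, and take
$$k_t=\frac{F_x(t/T,B_{t/T})}{s\sqrt T}\,1_{\{t\le\tau\}}. \tag{6}$$
Then $I_T\le2\|F_x\|_\infty^2$ and $P(\tau<T)\to0$.

We use the following averaging fact. Let $A$ be continuous and nondecreasing, depending on $T$, with $A_t\to ct$ in probability for each $t\in[0,1]$. If $f$ is bounded and continuous, then $\int_0^1f(t,B_t)(dA_t-c\,dt)\to0$ in probability. To see this, freeze $f(t,B_t)$ on a fixed fine partition and use the tightness of $B$.

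On $\{\tau\ge T\}$, Ito's formula gives
$$\ln\psi(B_1)-L_T=\tfrac12\int_0^1(F_{xx}+F_x^2)(t,B_t)\,(d\langle B\rangle_t-dt).$$
By the averaging fact this tends to zero in probability. Fix $r>0$ and put $A_t=(s^2T)^{-1}\int_0^{tT}h$. For large $T$, on the same event, (5) gives
$$\Big|J_T-\rho I_T-\int_0^1F_x^2(t,B_t)\,(dA_t-\rho\,d\langle B\rangle_t)\Big|\le\frac{\|F_x\|_\infty^2}{s^2T}\int_0^Te_t(r)dt.$$
Letting $T\to\infty$ and then $r\to0$ shows that $J_T-\rho I_T\to0$ in probability.

Since $I_T$ is bounded, $Z$ is a martingale, and $Z_T$, $L_T$, $\hat\Delta_T$ have moments of every order bounded in $T$. Girsanov's theorem gives $E[Z_TM_T]=0$. By Lemma 1(b) and the limits above,
$$Z_T-\psi(B_1)\to0\text{ in }L^2,\qquad E[Z_T\hat\Delta_T]\to\rho\,\mathrm{Ent}(\varphi).$$
Lemma 1(a) and $x\le e^x-1$ give $E[Z_T\Delta_T^p]\le E[Z_T\hat\Delta_T]$ for $p\in\mathcal P_\eta$. The $\eta$-mixture of $\hat p$ attains this bound to within $|\ln(1-\eta)|$. By Lemma 2, every limit point of $\sup_{\mathcal P_\eta}\int\varphi\ell^p_T$ lies in the interval
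$$[\rho\,\mathrm{Ent}(\varphi)+\ln(1-\eta),\ \rho\,\mathrm{Ent}(\varphi)].$$

This statement extends to all densities in $L^2$. Indeed, the supremum over $\mathcal P_\eta$ is Lipschitz in $\varphi\in L^2$, uniformly in $T$, and $\mathrm{Ent}$ is continuous on densities in $L^2$. Finally, the supremum over all strategies exceeds that over $\mathcal P_\eta$ by at most $|\ln(1-\eta)|$. Let $\eta\to0$. $\square$

We say that $\ell$ satisfies the *budget constraint* if
$$\int_0^1e^{\ell(u)/\rho}du\le1. \tag{7}$$
For $\rho=0$ this is to be read as $\ell\le0$ a.e.

**Lemma 4** *Fix a finite partition of $(0,1)$ into intervals. Step functions refer to this partition.*

*(a) If a step function $x$ satisfies $\int\varphi x\le\rho\,\mathrm{Ent}(\varphi)$ for all step densities $\varphi$, then $x$ satisfies (7).*

*(b) Let $\varphi$ be a positive step density, and suppose $\int\varphi\ell^{p_T}_T\to\rho\,\mathrm{Ent}(\varphi)$. Then the average of $\ell^{p_T}_T$ over each interval converges to the value of $\rho\ln\varphi$ there.*

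*Proof.* (a) For $\rho>0$ take $\varphi=e^{x/\rho}/C$, where $C=\int e^{x/\rho}$. The inequality becomes $\rho\ln C\le0$. For $\rho=0$ take $\varphi$ supported on one interval.

(b) The averages are bounded above by (2), and their weighted sum converges, so they are bounded. Let the step function $x$ be a limit point. By Lemma 3 and (a), $x$ satisfies (7). Also $\int\varphi x=\rho\,\mathrm{Ent}(\varphi)$. If $\rho=0$, these two facts force $x=0$. Otherwise $f=x/\rho-\ln\varphi$ satisfies $\int\varphi e^f\le1$ and $\int\varphi f=0$, so $f=0$ by strict convexity. $\square$

We can now state the main result.

**Theorem 1** *Assume Assumption 1 and let $\ell\in L^1(0,1)$. There are strategies $p_T$ with*
$$\liminf_{T\to\infty}\int_u^{u'}\ell^{p_T}_T\ge\int_u^{u'}\ell\qquad\text{for all }0\le u<u'\le1$$
*if and only if $\ell$ satisfies the budget constraint (7).*

*Proof.* Let $\ell_i$ be obtained by averaging $\ell$ over the dyadic intervals of length $2^{-i}$. If the strategies exist, then Lemmas 3 and 4(a) show that every $\ell_i$ satisfies (7). Since $\ell_i\to\ell$ a.e., so does $\ell$, by Fatou's lemma.

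Conversely, suppose (7) holds. If $\rho=0$, use the Kelly portfolio. If $\rho>0$, then $C_i=\int e^{\ell_i/\rho}\le1$ by Jensen's inequality. Apply Lemmas 3 and 4(b) to $\varphi=e^{\ell_i/\rho}/C_i$. They give strategies whose averages on the intervals of length $2^{-i}$ converge to $\ell_i-\rho\ln C_i\ge\ell_i$.

Letting $i$ grow slowly with $T$ proves the required inequality for dyadic $u,u'$. An arbitrary interval is contained in one with dyadic endpoints such that the remainder $A$ is as small as we wish. By (2), the remainder contributes at most $|A|\ln(1/|A|)$. $\square$

**Corollary 1** *Assume Assumption 1, and let $g=\ln$ and $\lambda\ge0$. Let $p_T$ attain the supremum in (4) to within $o(1)$. Then*
$$\mathrm{CVaR}_\beta(v)-\mathrm{CVaR}_\beta(p_T)\to\rho\ln\frac{1+\lambda/b}{1+\lambda},$$
$$E\ln X^*_T-E\ln X^{p_T}_T\to\rho\big[\ln(1+\lambda)-b\ln(1+\lambda/b)\big].$$
*The largest possible reduction of CVaR converges to $\rho\ln(1/b)$.*

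*Proof.* By (3), the objective of $p$ exceeds that of $v$ by $(1+\lambda)\int\varphi\ell^p_T$, where
$$\varphi=\frac{1+(\lambda/b)1_{(0,b)}}{1+\lambda}.$$
Apply Lemmas 3 and 4(b). For the last claim, apply Lemma 3 to $\varphi=1_{(0,b)}/b$. $\square$

| $\beta$ | $\lambda$ | Utility cost | CVaR reduction | $\beta$ | $\lambda$ | Utility cost | CVaR reduction |
|---|---|---|---|---|---|---|---|
| 0.95 | 0.1 | 0.040 | 1.003 | 0.99 | 0.1 | 0.071 | 2.303 |
| | 1 | 0.541 | 2.351 | | 1 | 0.647 | 3.922 |
| | 100 | 4.235 | 2.986 | | 100 | 4.523 | 4.595 |

Table 1: The limit frontier for log utility relative to the Kelly portfolio, in units of $\rho$.

All markets satisfying Assumption 1 thus share the same limit frontier, up to the scale factor $\rho$. The proof of Lemma 3 also supplies nearly optimal strategies: they are $\eta$-mixtures of $\Pi_t(\theta_t+k_tn_t)$, with $k$ given by (6) for a smooth approximation of $\varphi$.

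## 4 Value-at-Risk

VaR corresponds to a point mass in place of $\varphi$, and a point mass has infinite entropy. To find the size of the gain we need a quantitative form of Assumption 1.

**Assumption 2.** Assumption 1 holds, together with the following.

(a) For each $m\ge1$ and $r>0$ there is $C$ such that, for all $t\ge0$ and $l\ge1$,
$$\|Y^*_t-\mu t-N_t\|_{L^m}\le C,\qquad\Big\|\int_t^{t+l}(f-\bar f)\Big\|_{L^m}\le C\sqrt l .$$
Here $f$ is any of $|n|^2$, $h$, $e(r)$, and $\bar f$ is its limiting average.

(b) $\sup_x|P(Y^*_T\le\mu T+s\sqrt T x)-\Phi(x)|=O(T^{-1/2})$.

**Theorem 2** *Assume Assumption 2. Uniformly for $u$ in compact subsets of $(0,1)$,*
$$\sup_pq^p_T(u)=\mu T+s\sqrt T\,\Phi^{-1}(u)+\Big(\frac\rho2+o(1)\Big)\ln T .$$
*For the Kelly portfolio, the last term is replaced by $O(1)$.*

*Proof.* The last statement follows from (b). Fix $\eta\in(0,1)$, and choose $r$ with $8\bar e(r)\le\eta s^2$. Put $\epsilon=\eta^2/128$, $w=T^\epsilon$ and $y=s\sqrt Tx$. All estimates below are uniform for bounded $x$. Apply Lemma 1 with
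$$k_t=\frac{y-N_t}{A_t},\qquad A_t=s^2(T-t)+w^2 .$$
We study the window $D=\{|Y^*_T-\mu T-y|\le w\}$.

*Step 1: a good event.* Divide $[0,T]$ into equal blocks of length between $w/2$ and $w$. Let $\Omega_T$ be the event on which the following hold:

- $|Y^*_T-\mu T-N_T|\le w$;
- $|\int(f-\bar f)|\le w^{2/3}$ on every block, for each of the three processes $f$;
- $|N_{t'}-N_t|\le w^{1/20}(t'-t+w)^{1/2}$ for all $0\le t\le t'\le T$.

Then $P(\Omega_T^c)=O(1/T)$. This follows from Markov's inequality with $m$ large and a union bound. For the third condition, apply the Burkholder–Davis–Gundy inequality to each of the $O(T^2)$ intervals whose endpoints are block endpoints.

*Step 2: averaging.* On $D\cap\Omega_T$ we have $|N_T-y|\le2w$. Therefore $|k_t|\le Cw^{1/20}A_t^{-1/2}$, which is at most $r$ for large $T$.

Within a block, $A$ changes by a factor $1+O(1/w)$ and $N$ changes by $O(w^{11/20})$. Since $A\ge w^2$, $k$ changes by $O(w^{-9/20}A^{-1/2})$. Let $\chi$ be either $k^2$ or $1/A$. Then $\chi=O(w^{1/10}/A)$, and its oscillation on a block is $O(w^{-2/5}/A)$. As $f\ge0$, a block contributes
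$$O\big((w^{1/10+2/3}+w^{3/5})/A\big)$$
to $\int\chi(f-\bar f)$. Summing over the blocks gives
$$\int_0^T\chi\,(f-\bar f)\,dt=O\Big(w^{-1/5}\int_0^T\frac{dt}{A_t}\Big)=o(1). \tag{8}$$

Ito's formula for $F(t,z)=-\frac12\ln A_t-(y-z)^2/(2A_t)$ gives
$$F(T,N_T)-F(0,0)-L_T=\tfrac12\int_0^T(k^2-1/A)(|n|^2-s^2)dt .$$
Using (8) and (5), we obtain on $D\cap\Omega_T$
$$L_T=(\tfrac12-\epsilon)\ln T+O(1),\qquad|J_T-\rho I_T|\le\frac{\bar e(r)}{s^2}I_T+o(1). \tag{9}$$

*Step 3: wealth in the window.* The process $\exp(L/2+I/8)$ is a supermartingale, and $L_T\ge0$ on $D\cap\Omega_T$ for large $T$. Hence
$$P(D\cap\Omega_T,\ I_T>8\ln T)\le1/T .$$
Lemma 1(c) with $a=\pm\eta/32$, and Lemma 1(a), give
$$E[Z_T;\,|M_T|>\eta\ln T,\ I_T\le8\ln T]\le2T^{-\eta^2/64},$$
$$E[Z_T;\,\Delta^p_T-\hat\Delta_T>\eta\ln T]\le T^{-\eta}.$$
By (9), every event $D'$ satisfies $P(D\cap\Omega_T\cap D')\le CT^{\epsilon-1/2}E[Z_T;D']$. Since $\epsilon<\eta^2/64$, each of the exceptional events above meets $D$ with probability $o(T^{-1/2})$. Lemma 1(b) and (9) now give
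$$P\big(D,\ |\hat\Delta_T-\tfrac\rho2\ln T|>2\eta\ln T\big)=o(T^{-1/2}),$$
$$\sup_pP\big(D,\ \Delta^p_T>(\tfrac\rho2+3\eta)\ln T\big)=o(T^{-1/2}). \tag{10}$$

*Step 4: quantiles.* Put $y'=\mu T+y$. Suppose $Y^*_T<y'$ and $Y^p_T\ge y'+(\frac\rho2+3\eta)\ln T$. Then either the event in (10) occurs or $\Delta^p_T>w$, and the latter has probability at most $e^{-w}$. Thus
$$\sup_pP\big(Y^p_T\ge y'+(\tfrac\rho2+3\eta)\ln T\big)\le P(Y_T^*\ge y')+o(T^{-1/2}).$$
For the lower bound use the wealth $(\hat X+X^*)/2$. Its logarithm $Y$ satisfies $Y_T\ge Y^*_T+\max(\hat\Delta_T,0)-\ln2$. If $Y_T^*\ge y'$, then either $D$ occurs or $Y^*_T>y'+w$. Hence
$$P\big(Y_T\ge y'+(\tfrac\rho2-3\eta)\ln T\big)\ge P(Y_T^*\ge y')-o(T^{-1/2}).$$

Take $x=\Phi^{-1}(u)+C/\sqrt T$ in the upper bound and $x=\Phi^{-1}(u)-C/\sqrt T$ in the lower bound. For large $C$, Assumption 2(b) makes the right-hand sides smaller and larger than $1-u$, respectively. This locates $\sup_pq^p_T(u)$ to within $3\eta\ln T+O(1)$. Since $\eta$ is arbitrary, the theorem follows. $\square$

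Theorem 2 also determines the minimum-risk end of the frontier for $g(x)=x^\gamma/\gamma$, $0<\gamma<1$. Put
$$U_T(p)=E(X^p_T)^\gamma,\qquad V_T(p)=\frac1b\int_0^be^{\gamma q_T^p(u)}du,$$
and let $\bar U_T$ and $\bar V_T$ be their suprema over $p$. The expected utility is $U_T/\gamma$, and $\mathrm{CVaR}_\beta=(1-V_T)/\gamma$.

**Corollary 2** *Under Assumption 2, for $0<\gamma<1$,*
$$\bar V_T=T^{(\gamma\rho-1)/2+o(1)}\exp\big(\gamma\mu T+\gamma s\sqrt T\,\Phi^{-1}(b)\big)=T^{\gamma\rho/2+o(1)}V_T(v).$$

*Proof.* For $0<\kappa<b$, monotonicity of quantiles gives
$$\kappa e^{\gamma q^p_T(b-\kappa)}\le bV_T(p)\le e^{\gamma q_T^p(b-\kappa)}+\kappa e^{\gamma q^p_T(b)}.$$
Apply Theorem 2 with $\kappa=T^{-1/2}$ on the left and $\kappa=T^{-1/2}\ln^2T$ on the right. The same argument applies to $v$. $\square$

## 5 Power Utility

In this section $\theta$ and $K$ are constant, the filtration is generated by $W$, $v\neq0$, and $0<\gamma<1$. The set $K$ is any closed convex set, and no differentiability is assumed. Thus $Y^*_t=\mu t+v\cdot W_t$ and $s=|v|$. We find the limit of the frontier in the coordinates $(U_T/\bar U_T,\,V_T/\bar V_T)$.

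For $R>0$ define
$$H(R)=\max_{p\in K}\big(p\cdot\theta-\tfrac12R|p|^2\big).$$
The maximizer is $\Pi(\theta/R)$. The function $H$ is convex, $H'(R)=-\frac12|\Pi(\theta/R)|^2$, and $H(1)=\mu$. In particular $H'\le-s^2/2$ on $(0,1]$.

For $0<\kappa<1$ the process $(X^p_t)^\kappa e^{-\kappa H(1-\kappa)t}$ is a supermartingale, by Ito's formula. It is a martingale for $p=\Pi(\theta/(1-\kappa))$. Hence $\bar U_T=e^{\gamma H(1-\gamma)T}$, attained by the Merton portfolio $\Pi(\theta/(1-\gamma))$.

Define $c:[0,1]\to[0,\gamma]$ by
$$H(1-c(m))=mH(1)+(1-m)H(1-\gamma).$$
Then $c$ is $C^1$, $c(0)=\gamma$ and $c(1)=0$. Convexity of $H$ gives $c(m)\ge\gamma(1-m)$. For $0<m<1$ put
$$j(m)=\frac1{\gamma(1-m)}-\frac1{c(m)}\ge0,$$
$$a_1(m)=-\int_0^m\frac{j(x)}x\,dx,\qquad a_2(m)=-\int_m^1\frac{(1-x)j(x)}{x^2}\,dx. \tag{11}$$
The integrals converge because $j(x)=O(x)$ near 0 and $(1-x)j(x)\le1/\gamma$.

We first solve the tradeoff between power utility and expected log wealth. We then show that CVaR leads to the same tradeoff.

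**Lemma 5** *Fix $m_0\in(0,1)$ and put $y=\gamma^{-1}\ln\frac{1-m_0}{m_0}-a_1(m_0)$. As $t\to\infty$,*
$$\gamma E\Delta^p_t+e^{\gamma y}\,U_t(p)/\bar U_t\le\gamma a_2(m_0)+e^{\gamma y}e^{\gamma a_1(m_0)}+o(1), \tag{12}$$
*uniformly over strategies for which $\Delta^p$ is bounded below on $[0,t]$. Moreover, there is a bounded strategy with $U_t/\bar U_t\to e^{\gamma a_1(m_0)}$ and $E\Delta_t\to a_2(m_0)$.*

*Proof.* The map $m\mapsto z=\gamma^{-1}\ln\frac{1-m}m-a_1(m)$ has derivative $-1/(mc(m))$. It is therefore a decreasing bijection from $(0,1)$ onto $R$. Let $m(z)$ be its inverse, and define
$$F(z)=z+\frac{1-m(z)}{\gamma m(z)}+a_2(m(z)).$$
Differentiation gives $F'=1/m$ and $F''=c(m)/m$. Also $F(z)-z$ is increasing and vanishes at $-\infty$, so $F(z)\ge z$.

Put $z_t=y+Y^p_t-H(1-\gamma)t$ and $\nu=H(1-\gamma)-\mu>0$. The drift of $F(z_t)$ is
$$\frac1m\Big[p\cdot\theta-\tfrac12(1-c)|p|^2-H(1-\gamma)\Big]\le\frac{H(1-c)-H(1-\gamma)}m=-\nu .$$
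If $\Delta^p$ is bounded below, localization and Fatou's lemma give $EF(z_t)+\nu t\le F(y)$.

The drift equals $-\nu$ for the feedback
$$p(z)=\Pi\big(\theta/(1-c(m(z)))\big).$$
This is bounded and Lipschitz, so it defines a strategy. Differentiating the definition of $c$ gives $\frac12|p(z)|^2c'(m)=-\nu$. Under this strategy the drift of $F'(z_t)$ is therefore
$$\frac cm\big[H(1-c)-H(1-\gamma)+m\nu\big]=0 .$$
All derivatives involved grow at most exponentially. Thus $F(z_t)+\nu t$ and $F'(z_t)$ are martingales under the feedback strategy.

Call a continuous function $f$ *negligible* if $f(-\infty)=0$ and $f(z)=o(e^{\gamma z})$ as $z\to\infty$. For each $\epsilon>0$ such a function satisfies $|f(z)|\le\epsilon+\epsilon e^{\gamma z}+C_\epsilon e^{\gamma z/2}$. Since $H(1-\gamma/2)<H(1-\gamma)$, we have
$$Ee^{\gamma z_t}\le e^{\gamma y},\qquad\sup_pEe^{\gamma z_t/2}\to0. \tag{13}$$
Hence $\sup_pE|f(z_t)|\to0$.

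Now $F'(z)-1=e^{\gamma z}e^{\gamma a_1(m(z))}$, and $a_2(m(z))=O(z)$ as $z\to\infty$. So both $F'(z)-1-e^{\gamma z}$ and $F(z)-z-e^{\gamma z}/\gamma$ are negligible. Finally,
$$Ez_t+\nu t=y+E\Delta^p_t,\qquad Ee^{\gamma z_t}=e^{\gamma y}U_t(p)/\bar U_t .$$
The inequality for $EF(z_t)$ now gives (12), and the two martingales give the two limits. $\square$

Fix $t$, and let $\Xi$ be an $\mathcal F_t$-measurable random variable. Denote by $V_T[\Xi]$ the supremum of $V_T$ over wealth processes that start at time $t$ from the capital $e^{\mu t+\Xi}$.

**Lemma 6** *As $T\to\infty$, $V_T[\Xi]/\bar V_T-e^{\gamma E\Xi}\to0$, uniformly for $\Xi$ in a bounded subset of $L^2$.*

*Proof.* Put $l(x)=(1-e^{\gamma x})^+$, which is nonincreasing and Lipschitz, and define
$$f_T(y)=\inf_pE\,l(y+Y^p_T-\mu T).$$
We first show that, uniformly in $y\in R$ and $|z|\le1$,
$$f_T(y+z)-f_T(y)=-\frac z{s\sqrt T}\,\Phi'\Big(\frac y{s\sqrt T}\Big)+o(T^{-1/2}). \tag{14}$$

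Choose a strategy within $1/T$ of the infimum $f_T(y)$, and let $p$ be its $(1/T)$-mixture. Then $p$ is within $O(1/T)$ of the infimum, and $\Delta^p\ge-\ln T$. Put $\xi=p-v$. Since $\Delta^p\le\int\xi\cdot dW-\frac12\int|\xi|^2dt$, localization gives $E\int_0^T|\xi|^2dt\le2\ln T$. By Chebyshev's inequality,
$$\epsilon_T=\frac1{s^2T}\int_0^T\xi\cdot v\,dt\quad\text{satisfies}\quad P(|\epsilon_T|>T^{-1/8})=o(T^{-1/2}).$$

For $|z|\le2$, apply the rule $p$ to the shifted path $W_t+zvt/(s^2T)$. The resulting log wealth is $Y^p_T-z-z\epsilon_T$, evaluated on the shifted path. Put $B_1=v\cdot W_T/(s\sqrt T)$ and
$$\tilde l=l\big(y+2T^{-1/8}+Y_T^p-\mu T-z\epsilon_T\big).$$
The Cameron–Martin formula gives
$$f_T(y+z+2T^{-1/8})\le E\Big[\tilde l\,\exp\Big(\frac{zB_1}{s\sqrt T}-\frac{z^2}{2s^2T}\Big)\Big]=E\tilde l+\frac z{s\sqrt T}E[B_1\tilde l\,]+O(1/T).$$
Monotonicity of $l$ gives $E\tilde l\le f_T(y)+o(T^{-1/2})$.

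We have $Y^p_T-\mu T=s\sqrt TB_1+\Delta^p_T$, where $\Delta^p_T\ge-\ln T$ and $Ee^{\Delta_T^p}\le1$. Therefore $\tilde l-1_{\{B_1<-y/(s\sqrt T)\}}\to0$ in $L^2$, uniformly in $y$ and $z$. Hence $E[B_1\tilde l\,]=-\Phi'(y/(s\sqrt T))+o(1)$.

Replacing $z$ by $z-2T^{-1/8}$ proves "$\le$" in (14). Interchanging $y$ and $y+z$ proves "$\ge$". The same approximation shows that $f_T(y)-\Phi(-y/(s\sqrt T))\to0$ uniformly in $y$.

For large $T$ we can thus choose $y_T$ with $f_T(y_T)=b$, and $y_T/(s\sqrt T)\to-\Phi^{-1}(b)$. Put
$$g_T(z)=\sqrt T\,\big(b-f_T(y_T+z)\big).$$
This function is nondecreasing. By (14), $|g_T(z)|\le C(1+|z|)$, and $g_T(z)\to c_0z$ locally uniformly, where $c_0=\Phi'(\Phi^{-1}(b))/s$.

Let $T'=T-t$. Formula (3) and conditioning on $\mathcal F_t$ give
$$bV_T[\Xi]=\sup_ye^{\gamma(\mu T-y)}\big(b-Ef_{T'}(y+\Xi)\big)=\frac{e^{\gamma(\mu T-y_{T'})}}{\sqrt{T'}}\,\sup_ze^{-\gamma z}Eg_{T'}(z+\Xi).$$
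In the first equality, "$\le$" follows by freezing the path up to time $t$. For "$\ge$", choose a nearly optimal continuation on each cell of a fine grid of values of $\Xi$, using that $l$ is Lipschitz.

On compact sets of $z$ we have $Eg_{T'}(z+\Xi)-c_0(z+E\Xi)\to0$ uniformly. Very negative $z$ give negative values, by monotonicity. Large $z$ contribute at most $C(1+z)e^{-\gamma z}$. The last supremum therefore equals
$$c_0\sup_ze^{-\gamma z}(z+E\Xi)+o(1)=\frac{c_0}{\gamma e}\,e^{\gamma E\Xi}+o(1).$$
So $V_T[\Xi]=(e^{\gamma E\Xi}+o(1))C_T$, where $C_T>0$ does not depend on $\Xi$.

It remains to identify $C_T$. Taking $\Xi=Y^*_t-\mu t$ gives $\bar V_T\ge(1+o(1))C_T$. For the $\eta$-mixture of any strategy, $\Xi=Y_t-\mu t$ is bounded in $L^2$ and has $E\Xi\le0$. This gives $(1-\eta)^\gamma\bar V_T\le(1+o(1))C_T$. Hence $\bar V_T/C_T\to1$. $\square$

**Theorem 3** *Assume that $\theta$ and the closed convex set $K$ are constant, the filtration is generated by $W$, $v\ne0$, and $0<\gamma<1$. Let $a_1,a_2$ be given by (11), and let $0<m<1$.*

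*(a) There are strategies $p_T$ with*
$$\Big(\frac{U_T(p_T)}{\bar U_T},\frac{V_T(p_T)}{\bar V_T}\Big)\to\big(e^{\gamma a_1(m)},e^{\gamma a_2(m)}\big).$$

*(b) For any strategies, no limit point of these ratios is at least as large as this point in both coordinates and larger in one.*

*Proof.* (b) Let $(x_1,x_2)$ be a limit point with $x_2>0$. Replace the strategies by their $\eta$-mixtures. This multiplies each ratio by at least $(1-\eta)^\gamma$. For fixed $t$, the supermartingale property and Lemma 6 give
$$U_T/\bar U_T\le U_t/\bar U_t,\qquad V_T/\bar V_T\le e^{\gamma E\Delta_t}+o(1).$$
Insert these bounds in (12) with $m_0=m$. Let $T\to\infty$, then $t\to\infty$, then $\eta\to0$. We obtain
$$\ln x_2+e^{\gamma y}x_1\le\gamma a_2(m)+e^{\gamma y}e^{\gamma a_1(m)},$$
which proves (b).

(a) Follow the feedback strategy of Lemma 5 until time $t$. On $\{z_t>0\}$, move the fraction $1-\eta$ of wealth into the Merton portfolio. Invest all remaining wealth in a nearly optimal strategy for $V_T[\Xi]$, where
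$$\Xi=Y_t-\mu t+1_{\{z_t>0\}}\ln\eta .$$
The Merton account alone gives
$$U_T/\bar U_T\ge(1-\eta)^\gamma e^{-\gamma y}E[e^{\gamma z_t};z_t>0].$$
By Lemma 6, the other account alone gives
$$\liminf_{T\to\infty}V_T/\bar V_T\ge\exp\big(\gamma E\Delta_t+\gamma P(z_t>0)\ln\eta\big).$$
By (13), both $P(z_t>0)$ and $E[e^{\gamma z_t};z_t\le0]$ tend to zero as $t\to\infty$. By Lemma 5, the two lower bounds then tend to $(1-\eta)^\gamma e^{\gamma a_1(m)}$ and $e^{\gamma a_2(m)}$. Let $\eta\to0$ and choose strategies diagonally. This gives the required lower limits, and (b) turns them into limits. $\square$

The curve in Theorem 3 is continuous and monotone, with $a_1(0+)=0$ and $a_2(1-)=0$. Its closure is therefore the whole limit frontier.

If $K$ is a cone, then $H(R)=s^2/(2R)$ and $j(m)=m/(1-m)$, so $(e^{a_1},e^{a_2})=(1-m,m)$. In this case it is asymptotically efficient to divide the capital once between the Merton portfolio and a minimum-CVaR strategy. If the constraints make the Merton and Kelly portfolios coincide, then $j=0$ and the frontier shrinks to the point $(1,1)$.

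## 6 Appendix: Verification of the Assumptions

**Constant coefficients.** Take $n=v\ne0$. Then $Y^*$ is a Brownian motion with drift. Assumptions 1 and 2 hold whenever $\Pi$ is differentiable at $\theta$, which by Rademacher's theorem is the case for almost every $\theta$. The index is
$$\rho=v\cdot\nabla\Pi(\theta)v/|v|^2 .$$
If $K$ is a cone, then $\xi(k)=kv$ for $k>-1$, so $\rho=1$.

If $K$ is a polyhedron and $\theta$ avoids finitely many hyperplanes, then $\nabla\Pi(\theta)$ is the orthogonal projection onto the directions of the smallest face containing $v$. Thus
$$\rho=1-|v_0|^2/|v|^2,$$
where $v_0$ is the minimum variance point in the affine hull of that face. For one stock with excess return $\alpha>0$ and $0\le\pi\le1$, this gives $\rho=1$ if $\alpha<\sigma^2$ and $\rho=0$ if $\alpha>\sigma^2$.

**Mean-reverting Sharpe ratio.** Consider the model of Kim and Omberg (1996) with a constraint. Let $\theta_t=(\Theta_t,0)$ and $K_t=K_0\times\{0\}$, where $K_0$ is a closed interval with nonempty interior. Let $\Theta$ be the stationary solution of
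$$d\Theta=-\kappa(\Theta-\bar\Theta)dt+\nu\big(\varrho\,dW^1+\sqrt{1-\varrho^2}\,dW^2\big),\qquad\kappa,\nu>0,\ |\varrho|<1.$$
Put $\Gamma(x)=\max_{p\in K_0}(px-p^2/2)$ and $\mu=E\Gamma(\Theta_t)$, and define
$$\chi(x)=\int_0^\infty(E_x\Gamma(\Theta_t)-\mu)dt .$$
The function $\chi$ is $C^2$, solves the Poisson equation for $\Gamma-\mu$, and has a derivative of linear growth. Ito's formula gives $Y^*_t=\mu t+N_t+\chi(\Theta_0)-\chi(\Theta_t)$, with
$$n=(n_1,n_2)=\big(\Gamma'(\Theta)+\varrho\nu\chi'(\Theta),\ \sqrt{1-\varrho^2}\,\nu\chi'(\Theta)\big).$$
Here $s>0$ because $\chi$ is not constant. Also $h=n_1^21_{\{\Theta\in K_0\}}$ almost everywhere. So Assumption 1 holds with
$$\rho=E[n_1^2;\Theta\in K_0]/E|n|^2 .$$

For Assumption 2(a) we use Yokoyama (1980): a centred stationary sequence with all moments and exponentially decaying strong mixing coefficients has partial sums of length $l$ whose $L^m$ norms are $O(\sqrt l)$. We apply this to integrals over unit intervals.

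For Assumption 2(b) we use Ferré, Hervé and Ledoux (2012). They prove the Berry–Esseen bound $O(T^{-1/2})$ for a Markov additive process under three conditions: the driving process is stationary with an $L^2$ spectral gap, the additive part has a bounded moment of some order greater than 3 on $[0,1]$, and the asymptotic variance is positive. The pair $(\Theta,Y^*)$ satisfies all three.

Without constraints, $\chi'(x)=(x+\bar\Theta)/(2\kappa)$. Writing $a=\nu/(2\kappa)$, so that the variance of $\Theta$ is $a\nu$, we obtain
$$\frac{1-\rho}\rho=\frac{(1-\varrho^2)a^2(4\bar\Theta^2+a\nu)}{\bar\Theta^2(1+2\varrho a)^2+a\nu(1+\varrho a)^2},$$
with $\rho=0$ if the denominator vanishes. In particular $\rho<1$, so the budget constraint (7) is strictly stronger than Dybvig's.
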